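# The Exact Range of Optimality of Kernel Classifiers in Sobolev Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Li, Huang and Lin proved that spectral algorithms attain the minimax classification rate in Sobolev space when the interpolation smoothness $s$ is at most twice the qualification $\tau$. Past this point the regression estimate saturates. We show that its sign can remain optimal for exactly one more derivative. For a kernel of Sobolev order $r$ with integral operator $L$, the optimal range ends at $s=2\tau+1/r$ if $L^{-\tau}$ is a differential operator, and at $s=2\tau$ if $L^{-\tau}$ is nonlocal. We also find the exact range on full Sobolev balls when the design density is only bounded above and below, for a class of algorithms that includes gradient flow. Upper and lower bounds match without logarithmic factors. As an application, we show that the neural tangent kernel can classify polynomially more slowly than another kernel with the same RKHS.

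## 1 Introduction

We consider binary classification from $n$ independent copies of $(X,Y)\sim\rho$ on $\mathcal X\times\{-1,1\}$. Let $\mu$ be the law of $X$ and let $f^*_\rho(x)=2\mathbb P(Y=1\mid X=x)-1$. The misclassification probability of $\operatorname{sign}\hat f$ exceeds the Bayes risk by
$$
\mathcal E(\hat f)=\int |f_\rho^*|\,\mathbb I\{\operatorname{sign}\hat f\ne\operatorname{sign}f_\rho^*\}\,d\mu .
$$

Our starting point is the main theorem of Lai, Li, Huang and Lin [17]. Let $\mathcal H$ be a Sobolev reproducing kernel Hilbert space (RKHS) of order $r$ in dimension $d$, and put $\beta=2r/d$. If $f_\rho^*$ lies in the interpolation space $[\mathcal H]^s$, they show that a spectral algorithm of qualification $\tau$ attains the minimax rate
$$
n^{-s\beta/(2s\beta+2)}=n^{-a/(2a+d)},\qquad a=rs,
$$
provided that $s\le2\tau$. Their proof bounds $\mathcal E$ by the $L^2$ error. That route ends at $s=2\tau$, where the $L^2$ error saturates [18, 19].

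A classifier, however, is hurt by bias only where the bias exceeds $|f_\rho^*|$. If the bias at a point is controlled by the derivatives of $f_\rho^*$ near that point, this can happen only on a thin set, because a function cannot stay small while one of its derivatives is large. We make this observation quantitative and show that the resulting gain is sharp.

### 1.1 Our contribution

- *i)* We extend the theorem of [17] to $s\le2\tau+1/r$ when $L^{-\tau}$ is a differential operator. For example, ridge regression with the kernel $\min(x,x')$ classifies at the minimax rate $n^{-3/7}$ when $s=3$, where the earlier bound gives $n^{-2/5}$.
- *ii)* We prove optimality on Sobolev balls $H^a$ that violate the corresponding source condition, with no smoothness assumption on the design density. This covers gradient flow.
- *iii)* We prove that the rate stops improving at these thresholds, whatever regularization parameter is used.

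The table gives the largest number $a$ of derivatives for which the minimax rate is obtained. The terms *local* and *nonlocal* are defined in Section 2.2.

| Class of $f_\rho^*$ | From [17] | Exact, local | Exact, nonlocal |
|---|---|---|---|
| $[\mathcal H]^{a/r}$, smooth density | $2r\tau$ | $2r\tau+1$ | $2r\tau$ |
| $H^a$, closed manifold, bounded density | $2r$ | $2r+1$ | $2r$ |
| $H^a$, domain, bounded density | at most $r+\frac12$ | $r+1$ | not treated |

### 1.2 Related works

Optimal regression rates for spectral algorithms are developed in [3, 5, 8, 25]. Li, Zhang and Lin [19] proved that ridge regression saturates in $L^2$, and Li, Gan, Shi and Lin [18] treated analytic filters. Together with [17], these are the closest works to ours. Saturation can be avoided by changing the kernel [20]; we keep both the kernel and the algorithm fixed. Hou and Li [14] showed that equivalent Sobolev norms can have different pointwise bias.

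Boundary bias of smoothing splines was studied by Rice and Rosenblatt [23]. The exponents $r+\frac12$ and $r+1$ in the last row of the table parallel the $L^2$ and $L^1$ approximation orders of surface splines [13, 16].

The minimax rate itself is classical [2, 24], and faster rates hold under margin conditions [2]. We assume no margin condition. Friedman [10] pointed out that the 0-1 loss tolerates bias that preserves the sign. We know of no earlier determination of the saturation threshold of spectral algorithms for this loss.

Our proofs borrow the van der Corput sublevel set estimate (see [6]), the exponential weights of Davies [7], and the expansion of a function of an operator in exponentials of its resolvent (see [15]).

## 2 Preliminaries

The space $\mathcal X$ is either a closed connected smooth $d$-dimensional submanifold of a Euclidean space, such as a sphere or torus, or the closure of a bounded smooth domain in $\mathbb R^d$. Let $dx$ be normalized volume. We write $\mu=p\,dx$, where $p$ is bounded above and away from zero. The space $C_c^\infty$ consists of the smooth functions with compact support in the interior of $\mathcal X$.

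### 2.1 Interpolation Space of RKHS

Let $K$ be a continuous kernel. We assume throughout that its RKHS satisfies $C_c^\infty\subset\mathcal H\subset H^r(\mathcal X)$ and $\|\cdot\|_{\mathcal H}\asymp\|\cdot\|_{H^r}$ on $\mathcal H$, for some $r>d/2$. The integral operator $f\mapsto\int K(\cdot,y)f(y)\,d\mu(y)$ is denoted by $L$ on $L^2(\mu)$ and by $T$ on $\mathcal H$.

Since $\mathcal H$ is dense in $L^2(\mu)$, the operator $A=L^{-1}$ is well defined and self-adjoint. It satisfies $\langle Af,u\rangle_{L^2(\mu)}=\langle f,u\rangle_{\mathcal H}$. The interpolation space $[\mathcal H]^s$ is the domain of $A^{s/2}$, with norm $\|A^{s/2}f\|_{L^2(\mu)}$. If $A_0$ is the operator belonging to $p=1$, then $A=p^{-1}A_0$.

### 2.2 Sobolev Scales and Locality

**Definition 1 (Compatibility).** The pair $(K,\mu)$ is *compatible* if $p$ is smooth and, for every $t\ge0$:

- $C_c^\infty\subset[\mathcal H]^t$, and $[\mathcal H]^t$ embeds continuously in $H^{rt}$;
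- the two norms are equivalent on smooth functions supported in any fixed compact subset of the interior.

On a closed manifold this is the identity $[\mathcal H]^t=H^{rt}$ used in [17]. On a domain it leaves room for boundary conditions.

**Definition 2 (Locality).** For a compatible pair, $A^\tau$ is *local* if it agrees on $C_c^\infty$ with a differential operator whose coefficients are smooth on $\mathcal X$. It is *nonlocal* if $\operatorname{supp}A^\tau g\not\subset\operatorname{supp}g$ for some $g\in C_c^\infty$.

Peetre's theorem [21] states that a linear map on the smooth functions of a closed manifold that never enlarges supports is a differential operator. Thus exactly one of the two cases holds on a closed manifold.

**Example 1.** The following pairs are compatible (Appendix A.4).

- On a closed manifold with $p=1$, take any kernel with $\mathcal H=H^r$ that is diagonal in a Laplace eigenbasis. This includes periodic shift-invariant kernels and dot-product kernels with that RKHS. For the Matérn kernel $L=(1-\Delta)^{-r}$, the operator $A^\tau$ is local if and only if $r\tau\in\mathbb N$.
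- On $[0,1]$ with $p=1$, take $K(x,x')=\min(x,x')$. Here $r=1$ and $A=-d^2/dx^2$.
- On a domain with smooth $p$, take $\mathcal H=H^r$ with $r\in\mathbb N$ and
$$
\langle f,u\rangle_{\mathcal H}=\sum_{|\alpha|\le r}\gamma_\alpha\int\partial^\alpha f\,\partial^\alpha u\,dx,\qquad\gamma_\alpha>0. \tag{1}
$$
Here $A^\tau$ is local for $\tau\in\mathbb N$.

### 2.3 Kernel Classifiers: Spectral Algorithms

Write $K_x=K(x,\cdot)$, $T_X=n^{-1}\sum_iK_{X_i}\otimes K_{X_i}$ and $g_Z=n^{-1}\sum_iY_iK_{X_i}$.

**Definition 3 (Spectral algorithm).** Let $\Theta:[0,1]\to\mathbb R$ be Lipschitz, with $\Theta(0)=0$, $\Theta(1)=1$ and $1-\Theta(w)\ge c(1-w)$ for some $c>0$. For $\nu\ge1$ define
$$
\psi_\nu(z)=\Theta\Big(\frac1{1+\nu z}\Big),\qquad \varphi_\nu(z)=\frac{1-\psi_\nu(z)}z,\qquad \hat f_\nu=\varphi_\nu(T_X)g_Z .
$$
The filter has *exact qualification* $\tau\ge1$ if $\Theta(w)=c_0w^\tau+O(w^{\tau+1})$ with $c_0\neq0$. It is *smooth* if $\Theta\in C^\infty[0,1]$ and $\Theta>0$ on $(0,1]$.

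The value $\varphi_\nu(0)$ is immaterial, because $g_Z$ lies in the range of $T_X$. We set it to $\nu$.

**Example 2.** Iterated Tikhonov regularization has $\Theta(w)=w^\tau$. It has exact qualification $\tau$ and is smooth for integer $\tau$. Ridge regression is the case $\tau=1$. Gradient flow has $\psi_\nu(z)=e^{-\nu z}$, so $\Theta(w)=e^{1-1/w}$, which is smooth.

**Notations.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. We put $D_mf=\sum_{j\le m}|\nabla^jf|$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the kernel, the filter and the class of distributions. They do not depend on $n$, $\nu$ or the member $\rho$ of the class.

## 3 Main Results

### 3.1 Assumptions

We work under any **one** of three assumptions. Each specifies a class $\mathcal P_a$ of distributions and a base order $m$. Fix $B>0$ and $0<p_-<1<p_+$.

**Assumption 1 (Source condition).** The pair $(K,\mu)$ is compatible, the filter has exact qualification $\tau$, and $A^\tau$ is local or nonlocal. The class $\mathcal P_a$ consists of all $\rho$ with marginal $\mu$ and $\|f_\rho^*\|_{[\mathcal H]^{a/r}}\le B$. Set $m=2r\tau$.

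**Assumption 2 (Sobolev ball on a closed manifold).** The manifold $\mathcal X$ is closed, $(K,dx)$ is compatible, and the filter is smooth. The class $\mathcal P_a$ consists of all $\rho$ with $p_-\le p\le p_+$ and $\|f_\rho^*\|_{H^a}\le B$. Set $m=2r$. Locality refers to $A_0$.

**Assumption 3 (Sobolev ball on a domain).** The space $\mathcal X$ is a domain, $\mathcal H=H^r$ has the inner product (1), and the filter is smooth. The class $\mathcal P_a$ is as in Assumption 2. Set $m=r$. This case counts as local.

In the last two settings a source condition captures only part of the smoothness. Under Assumption 2, the function $Af=p^{-1}A_0f$ need not have any regularity, so even smooth targets can fail the source condition for all $s>2$. Under Assumption 3, they can fail it once $rs>r+\frac12$; see (11) below.

In all three settings we define the *threshold*
$$
a^*=\begin{cases}m+1&\text{in the local case},\\ m&\text{in the nonlocal case}.\end{cases}
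$$

### 3.2 Exact range of optimality of kernel classifiers

We state the lower bound first and then the matching upper bound. The range $a<m$ is already covered by [17].

**Theorem 3.1 (Lower Bound).** *Suppose that Assumption 1, 2 or 3 holds and that $a\ge m$. There is $c>0$ such that the following hold for all sufficiently large $n$.*

*(i) Every learning method $\hat f$ satisfies*
$$\sup_{\rho\in\mathcal P_a}\mathbb P\big(\mathcal E(\hat f)\ge c\,n^{-a/(2a+d)}\big)\ge c.$$

*(ii) For every $\nu\ge1$, the spectral algorithm satisfies*
$$\sup_{\rho\in\mathcal P_a}\mathbb P\big(\mathcal E(\hat f_\nu)\ge c\,n^{-a^*/(2a^*+d)}\big)\ge c.$$

Part (i) is the known minimax bound [17, 24], restated for our classes. Part (ii) is the saturation bound for classification. It holds however large $a$ is.

**Theorem 3.2 (Upper Bound).** *Suppose that Assumption 1, 2 or 3 holds and that $a\ge m$. Put $\bar a=\min(a,a^*)$ and take $\nu\asymp n^{2r/(2\bar a+d)}$. For $\delta\in(0,1)$, $n\ge n_0(\delta)$ and every $\rho\in\mathcal P_a$,*
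$$
\mathcal E(\hat f_\nu)\le C\sqrt{\ln(8/\delta)}\;n^{-\bar a/(2\bar a+d)}
$$
*with probability at least $1-\delta$, where $C$ does not depend on $\delta$. Moreover, $\mathbb E\,\mathcal E(\hat f_\nu)\le Cn^{-\bar a/(2\bar a+d)}$.*

Together the theorems give
$$
\inf_{\nu\ge1}\ \sup_{\rho\in\mathcal P_a}\mathbb E\,\mathcal E(\hat f_\nu)\asymp n^{-\bar a/(2\bar a+d)}. \tag{2}
$$
The classifier therefore attains $n^{-a/(2a+d)}$ if and only if $a\le a^*$. Under Assumption 1, this condition reads $s\le2\tau+1/r$ in the local case and $s\le2\tau$ in the nonlocal case.

In the new range $2\tau<s\le2\tau+1/r$, the estimator is a poor approximation of $f_\rho^*$ relative to its classification risk. For fixed $f_\rho^*\ne0$, its bias multiplied by $\nu^\tau$ tends to $c_0A^\tau f_\rho^*\neq0$. Even its $L^1$ error is thus of order $\nu^{-\tau}$, while its excess risk is $O(\nu^{-s/2})$.

## 4 Applications in Neural Networks

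Let $\mathcal X=\mathbb S^d$ with $d\ge2$. Consider the bias-free ReLU network of [17, Section 4] with $N\ge2$ hidden layers. In the infinite-width limit, training it with the squared loss is kernel gradient flow for the neural tangent kernel
$$
K_{ntk}(x,x')=\sum_{j=0}^N\kappa_1^{(j)}(u)\prod_{i=j}^{N-1}\kappa_0\big(\kappa_1^{(i)}(u)\big),\qquad u=x\cdot x'.
$$
Here $\kappa_0(u)=1-\pi^{-1}\arccos u$, $\kappa_1(u)=u\kappa_0(u)+\pi^{-1}\sqrt{1-u^2}$, and superscripts denote iteration. The RKHS of this dot-product kernel is $H^{(d+1)/2}(\mathbb S^d)$, with equivalent norm ([4] and [11, Theorem G.5]).

**Corollary 4.1.** *Let $a\ge d+2$ and let $\mathcal P_a$ be as in Assumption 2. For gradient flow with $K_{ntk}$, the risk in (2) has order $n^{-(d+1)/(3d+2)}$. If $d$ is odd, the Matérn kernel with the same RKHS gives the smaller order $n^{-(d+2)/(3d+4)}$. Both statements also hold for ridge regression with the design fixed to be uniform.*

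*Proof.* Here $m=d+1$, and the Matérn kernel is local for odd $d$. It remains to show that $K_{ntk}$ is nonlocal.

If $A_0$ were local, it would be elliptic (Appendix A.4). Since $A_0K_x$ is the Dirac mass at $x$, the function $K_x$ would be smooth away from $x$. At geodesic distance $\vartheta$ from $-x$, however, $\kappa_0(u)=\vartheta/\pi$ and $\kappa_1(u)=O(\vartheta^3)$. Both functions are smooth on $(-1,1)$ and map it into $(0,1)$. The terms with $j\ge1$ are therefore constant up to $O(\vartheta^3)$, and the term with $j=0$ is $-c\vartheta+O(\vartheta^3)$ with $c>0$. Hence $K_x$ is not differentiable at $-x$. ∎

The eigenvalue decay rate, the embedding index and even the RKHS as a set thus fail to determine the classification rate.

## 5 Adaptation to smoothness

The parameter in Theorem 3.2 depends on $a$, but $a$ need not be known. Train on half of the sample for each $\nu\in\{1,2,4,\dots\}$ with $\nu\le n$. Select the classifier that makes the fewest mistakes on the other half. Hoeffding's inequality and a union bound give
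$$
\mathbb E\,\mathcal E(\hat f_{\hat\nu})\le\min_\nu\mathbb E\,\mathcal E(\hat f_\nu)+C\sqrt{n^{-1}\ln\ln n}\lesssim n^{-\bar a/(2\bar a+d)}
$$
for every $a\ge m$.

**Limitations.** Theorem 3.1(ii) concerns deterministic $\nu$, as does the saturation theorem of [19]. We do not prove it for data-dependent $\nu$. Definition 3 excludes discontinuous filters such as spectral cut-off. On a domain, our assumptions do not cover every kernel whose RKHS is $H^r$.

## 6 Discussion

We have found where kernel classifiers stop being optimal when the obstacle is the filter, the roughness of the design, or the boundary. In the local cases, a zero of order $m$ of $f_\rho^*$ is a worst case. At spatial resolution $h$, a bias of size $h^m$ flips the sign on a layer of width $h$ and costs $h^{m+1}$. A nonlocal operator can carry bias into a whole region where $f_\rho^*$ is nearly zero, which costs $h^m$. We leave open how these thresholds change under a margin condition.

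## A Appendix

Sections A.1 and A.2 prove the upper bound, and A.3 proves the lower bound. Section A.4 verifies Example 1 and the following fact, which we use freely: if $A^\tau$ is local, then $r\tau\in\mathbb N$, and $A^\tau$ acts on its whole domain as a differential operator of order $2r\tau$.

### A.1 Some bounds

Put
$$
\lambda=\nu^{-1}=h^{2r},\qquad R=(1+\lambda A)^{-1},\qquad f_\nu=f-\psi_\nu(L)f,
$$
and let $\langle z,u\rangle_h=\langle z,u\rangle+\lambda\langle z,u\rangle_{\mathcal H}$. Then $0\le R\le1$ and $\langle Rv,u\rangle_h=\langle v,u\rangle$. The Sobolev interpolation inequalities [1] give, for $u\in\mathcal H$ and $0\le j\le r$,
$$
h^j\|u\|_{H^j}\lesssim\|u\|_h,\qquad\|u\|_\infty\lesssim h^{-d/2}\|u\|_h. \tag{3}
$$

Definition 3 implies
$$
\varphi_\nu(z)\asymp\frac1{z+\lambda},\qquad|\psi_\nu(z)|\lesssim\frac\lambda{z+\lambda},\qquad|\psi_\nu(z)-\psi_\nu(z')|\lesssim\frac{|z-z'|}{z+\lambda}. \tag{4}
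$$
With exact qualification $\tau$ we also have, for all $z>0$,
$$
|\psi_\nu(z)|\lesssim(\lambda/z)^\tau,\qquad|\psi_\nu(z)-c_0(\lambda/z)^\tau|\lesssim(\lambda/z)^{\tau+1}. \tag{5}
$$
For a smooth filter, $G(t)=\Theta(1-t)/(1-t)$ is smooth on $[0,1]$, with $G(0)=1$ and $G(1)=\Theta'(0)$. In that case
$$
\psi_\nu(L)=G(R)(1-R),\qquad\psi_\nu(L)f=\lambda RG(R)Af\quad(f\in[\mathcal H]^2). \tag{6}
$$

#### A.1.1 Approximation error

We measure a bias $b$ by the functional
$$
J(f,b)=\int(2|b|-|f|)_+\,d\mu .
$$
It is increasing in $|b|$, is at most $2\|b\|$, and is Lipschitz in both arguments for the $L^2$ norm. Where the signs of $\hat f$ and $f_\rho^*$ differ, we have $|f_\rho^*|\le|f_\rho^*-\hat f|$. Hence
$$
\mathcal E(\hat f)\le J(f_\rho^*,f_\rho^*-\hat f). \tag{7}
$$

The extra derivative comes from the next lemma.

**Lemma A.1.** *For an integer $m\ge1$, all $\epsilon>0$ and all $f\in H^{m+1}(\mathcal X)$,*
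$$J(f,\epsilon D_mf)\lesssim\epsilon^{1+1/m}\|f\|_{H^{m+1}}.$$

*Proof.* First let $f\in C_c^\infty(\mathbb R)$ and $k\ge1$. Suppose that $|f^{(k)}|>t$ on an interval, and that $|f|\le\epsilon t$ on a subset of it of measure $\ell>0$. Choose $k+1$ points of this subset at mutual distances at least $\ell/(4k)$. The divided difference of $f$ at these points is a value of $f^{(k)}/k!$ on the interval. Therefore
$$t/k!\le(k+1)\epsilon t\,(4k/\ell)^k,$$
which is the sublevel estimate $\ell\lesssim\epsilon^{1/k}$.

The set $\{|f^{(k)}|>t\}$ has at most $\#\{|f^{(k)}|=t\}$ components. By the coarea formula, the integral of this number over $t>0$ is $\int|f^{(k+1)}|$. Consequently
$$
\int_{\mathbb R}\big(\epsilon|f^{(k)}|-|f|\big)_+
=\epsilon\int_0^\infty\big|\{|f^{(k)}|>t,\ |f|\le\epsilon t\}\big|\,dt
\lesssim\epsilon^{1+1/k}\int_{\mathbb R}|f^{(k+1)}|. \tag{8}
$$

Now let $f\in C_c^\infty(\mathbb R^d)$. The $k$-th powers of linear forms span the homogeneous polynomials of degree $k$. So there is a fixed finite set of unit vectors $v$ such that $D_mf\lesssim|f|+\max_{v,\,1\le k\le m}|\partial_v^kf|$. For $\epsilon$ below a constant, it follows that
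$$
(2\epsilon D_mf-|f|)_+\le\sum_{v}\sum_{k=1}^m\big(C\epsilon|\partial_v^kf|-|f|\big)_+ .
$$
Apply (8) on each line parallel to $v$. By Fubini's theorem, the integral of the right side is $\lesssim\epsilon^{1+1/m}\|f\|_{W^{m+1,1}}$.

On a domain, apply this to a compactly supported extension of $f$. On a manifold, cover $\mathcal X$ by finitely many compact subsets of charts, and for each one multiply $f$ by a cutoff equal to one near it. Density extends the bound to $H^{m+1}$. For $\epsilon$ above a constant, the lemma follows from $J(f,b)\le2\|b\|$. ∎

For a rough density we need pointwise control of the bias. Define
$$
k_h(x,y)=h^{-d}(1+|x-y|/h)^{-d-3},\qquad\mathcal Mv(x)=\Big(\int k_h(x,y)v(y)^2\,dy\Big)^{1/2}.
$$

**Lemma A.2.** *Suppose that Assumption 3 or the local case of Assumption 2 holds.*

*(a) For each $F\in C^\infty[0,1]$, we have $|RF(R)v|\lesssim\mathcal Mv$ for all $v\in L^2$.*

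*(b) For $f\in\mathcal H$, we have $|(1-R)f|\lesssim h^r\mathcal M(D_rf)$.*

*(c) We have $\mathcal M\mathcal Mv\lesssim\mathcal Mv$. For $g\in H^1$, we have $\mathcal Mg\le C|g|+\varrho$ with $\|\varrho\|\lesssim h\|g\|_{H^1}$.*

*Proof.* In both settings $r$ is an integer, and $\langle z,u\rangle_{\mathcal H}$ is the integral of a bilinear expression, with smooth coefficients, in the derivatives of $z$ and $u$ up to order $r$. On a closed manifold this follows by integrating $\int uA_0z\,dx$ by parts.

Fix $x$ and $0<\epsilon\le1$, and let $\omega(y)=\exp\big(-\epsilon\sqrt{1+|y-x|^2/h^2}\big)$. For $1\le j\le r$ we have $|\nabla^j\omega^{\pm1}|\lesssim\epsilon h^{-j}\omega^{\pm1}$. The Leibniz rule and (3) give
$$
|\langle\omega^{-1}z,\omega u\rangle_h-\langle z,u\rangle_h|\le C\epsilon\|z\|_h\|u\|_h. \tag{9}
$$
Fix $\epsilon_0\le1$ with $C\epsilon_0\le\frac12$, and let $\epsilon\le\epsilon_0$.

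(a) Put $R_\omega=\omega R\omega^{-1}$ and $z=R_\omega v$. Then $\langle\omega^{-1}z,\omega u\rangle_h=\langle v,u\rangle=\langle Rv,u\rangle_h$ for all $u\in\mathcal H$. Using (9) with $u=z$ and then with $u=z-Rv$, we obtain
$$\|z\|_h\le2\|v\|,\qquad\|z-Rv\|_h\lesssim\epsilon\|v\|.$$
Thus $\|R_\omega\|_{L^2\to L^\infty}\lesssim h^{-d/2}$ and $\|R_\omega-R\|_{L^2\to L^2}\lesssim\epsilon$. Since $R$ is self-adjoint, $\|e^{ikR_\omega}\|_{L^2\to L^2}\le e^{C\epsilon|k|}$.

For $k\in\mathbb Z$ choose $\epsilon=\epsilon_0/(1+|k|)$. The identity $\omega Re^{ikR}v=R_\omega e^{ikR_\omega}(\omega v)$ then gives
$$
|Re^{ikR}v(x)|\lesssim h^{-d/2}\|\omega v\|\lesssim(1+|k|)^{(d+3)/2}\mathcal Mv(x).
$$
Extend $F$ to a smooth $2\pi$-periodic function and sum its Fourier series, whose coefficients decay faster than any power.

(b) Take $\epsilon=\epsilon_0$ and $z=\omega(1-R)f$. We have $\langle(1-R)f,u\rangle_h=\lambda\langle f,u\rangle_{\mathcal H}$. With $u=\omega z$, inequality (9), the Leibniz rule and (3) give
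$$
\tfrac12\|z\|_h^2\le\lambda\langle f,\omega z\rangle_{\mathcal H}\lesssim h^r\|\omega D_rf\|\,\|z\|_h .
$$
Now apply the second bound of (3) at $x$.

(c) Balls of radius $t$ have volume $O(t^d)$, so $\int k_h(x,y)(1+|x-y|/h)^2\,dy\lesssim1$. One of $|x-y|$ and $|y-y'|$ is at least $|x-y'|/2$, so $\int k_h(x,y)k_h(y,y')\,dy\lesssim k_h(x,y')$. This proves the first claim.

For the second, take $\varrho(x)^2=\int k_h(x,y)|g(x)-g(y)|^2\,dy$. By Hajłasz's inequality [12], there is $\tilde g$ with $\|\tilde g\|\lesssim\|g\|_{H^1}$ such that $|g(x)-g(y)|\le|x-y|(\tilde g(x)+\tilde g(y))$ almost everywhere. Integration gives $\|\varrho\|\lesssim h\|\tilde g\|$. ∎

**Proposition A.3.** *Under Assumption 1, 2 or 3, let $m\le a\le a^*$, $\rho\in\mathcal P_a$ and $f=f_\rho^*$. Then $J(f,f-f_\nu)\lesssim h^a$ for all $\nu\ge1$.*

*Proof.* In the nonlocal case $a=m$. Then (4) and (5) give $\|\psi_\nu(L)f\|\lesssim\lambda^\tau\|A^\tau f\|\lesssim h^m$, where we take $\tau=1$ under Assumption 2.

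In the local case, let $\|\cdot\|_*$ be the norm of $[\mathcal H]^{(m+1)/r}$ under Assumption 1, and that of $H^{m+1}$ otherwise. Split $f=f_0+f_1$ with
$$\|f_0\|\lesssim h^a,\qquad\|f_1\|_*\lesssim h^{a-m-1}.$$
Under Assumptions 1 and 2, this is done by cutting the spectrum of $A$, respectively $A_0$, at $\nu$. Under Assumption 3, cut the Fourier transform of an extension of $f$ at frequency $1/h$. We claim that
$$
|\psi_\nu(L)f_1|\le Ch^mD_mf_1+\varrho,\qquad\|\varrho\|\lesssim h^{m+1}\|f_1\|_* . \tag{10}
$$

Under Assumption 1, locality gives $\lambda^\tau|A^\tau f_1|\lesssim h^mD_mf_1$. We have $\lambda A\le1$ on the spectral support of $f_1$, and $2r>1$. So (5) gives
$$
\|\psi_\nu(L)f_1-c_0\lambda^\tau A^\tau f_1\|\lesssim\|(\lambda A)^{\tau+1/(2r)}f_1\|=h^{m+1}\|f_1\|_*,
$$
which proves (10).

Under Assumption 2, the second identity in (6), the relation $A=p^{-1}A_0$ and Lemma A.2(a) give $|\psi_\nu(L)f_1|\lesssim h^m\mathcal M(D_mf_1)$. Under Assumption 3, write $G(t)=1+tF(t)$ in the first identity of (6). The three parts of Lemma A.2 then give the same bound. In both cases (10) follows from Lemma A.2(c), because $\|D_mf_1\|_{H^1}\lesssim\|f_1\|_{H^{m+1}}$.

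Finally, the Lipschitz property of $J$ and Lemma A.1 give
$$
J(f,\psi_\nu(L)f)\le J(f_1,Ch^mD_mf_1)+C\|f_0\|+2\|\varrho\|\lesssim h^{m+1}\|f_1\|_*+h^a\lesssim h^a.\qquad∎
$$

#### A.1.2 Estimation error

The estimation bound of [17] contains a term as large as the $L^2$ bias, which would cancel our gain. The next bound avoids it. Write $T_\lambda=T+\lambda$ and $T_{X\lambda}=T_X+\lambda$.

**Lemma A.4.** *The event $\Omega_h=\{\frac12T_\lambda\le T_{X\lambda}\le\frac32T_\lambda\}$ has probability at least $1-2e^{-cnh^{2d}}$. If $f=f_\rho^*\in\mathcal H$ and $t>0$, then*
$$
\|\hat f_\nu-f_\nu\|\le C(1+\|f\|_{\mathcal H})\,t\,(nh^d)^{-1/2}
$$
*with probability at least $1-4e^{-t^2}-2e^{-cnh^{2d}}$.*

*Proof.* We use Pinelis's inequality [22]: the mean of $n$ i.i.d. Hilbert space valued variables of norm at most $M$ deviates from its expectation by more than $u$ with probability at most $2e^{-nu^2/(8M^2)}$.

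By (3), $\|T_\lambda^{-1/2}K_x\|_{\mathcal H}\lesssim h^{-d/2}$. The operators $T_\lambda^{-1/2}(K_{X_i}\otimes K_{X_i})T_\lambda^{-1/2}$ therefore have Hilbert–Schmidt norm $O(h^{-d})$. This gives the first assertion.

For the second, decompose
$$
\hat f_\nu-f_\nu=\varphi_\nu(T_X)(g_Z-T_Xf)-\big(\psi_\nu(T_X)-\psi_\nu(T)\big)f.
$$
Let $(z_i,u_i)$ and $(z_j',v_j)$ be complete orthonormal eigensystems of $T_X$ and $T$ in $\mathcal H$. In these bases, $T_X-T$ has entries $(z_i-z_j')\langle u_i,v_j\rangle_{\mathcal H}$. The operator $\psi_\nu(T_X)-\psi_\nu(T)$ has entries $(\psi_\nu(z_i)-\psi_\nu(z_j'))\langle u_i,v_j\rangle_{\mathcal H}$. Comparing entries by (4), as in the standard Hilbert–Schmidt estimate for Lipschitz functions of operators, gives
$$
\big\|T_{X\lambda}^{1/2}\big(\psi_\nu(T_X)-\psi_\nu(T)\big)\big\|_{HS}\lesssim\|T_{X\lambda}^{-1/2}(T_X-T)\|_{HS}.
$$

On $\Omega_h$ we have $\|u\|\lesssim\|T_{X\lambda}^{1/2}u\|_{\mathcal H}$ and $\|T_{X\lambda}^{-1/2}u\|_{\mathcal H}\lesssim\|T_\lambda^{-1/2}u\|_{\mathcal H}$. Together with the first bound of (4), this yields
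$$
\|\hat f_\nu-f_\nu\|\lesssim\|T_\lambda^{-1/2}(g_Z-T_Xf)\|_{\mathcal H}+\|T_\lambda^{-1/2}(T_X-T)\|_{HS}\|f\|_{\mathcal H}.
$$
Both random quantities are norms of means of centered i.i.d. variables bounded by $Ch^{-d/2}$. Two more applications of Pinelis's inequality finish the proof. ∎

### A.2 Upper bound on excess risk

*Proof of Theorem 3.2.* After changing $B$, we may assume that $a=\bar a$. Since $a\ge r$, the function $f=f_\rho^*$ satisfies $\|f\|_{\mathcal H}\lesssim1$. By (7), Proposition A.3 and Lemma A.4,
$$
\mathcal E(\hat f_\nu)\le J(f,f-f_\nu)+2\|\hat f_\nu-f_\nu\|\lesssim h^a+t(nh^d)^{-1/2}
$$
outside an event of probability at most $4e^{-t^2}+2e^{-cnh^{2d}}$.

Our choice of $\nu$ gives $h\asymp n^{-1/(2a+d)}$. Since $2a>d$, the quantity $nh^{2d}$ grows like a positive power of $n$. Taking $t^2=\ln(8/\delta)$ proves the first claim. Integrating the tail and using $\mathcal E\le1$ proves the second. ∎

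### A.3 Lower bounds

Under Assumptions 2 and 3 we take $p=1$ unless stated otherwise. A *cube* means a closed cube in an interior coordinate chart. We use twice the fact that $0\le\mathcal E\lesssim\epsilon$ and $\mathbb E\mathcal E\gtrsim\epsilon$ together imply $\mathbb P(\mathcal E\ge c\epsilon)\ge c$.

The first lemma handles weak regularization. Its reduction to a single ridge parameter follows [19].

**Lemma A.5.** *Let $h_1\to0$ and $nh_1^{2d}\to\infty$, and put $\sigma=(nh_1^d)^{-1/2}$. For large $n$ there is $\rho\in\mathcal P_a$ such that $\mathbb P(\mathcal E(\hat f_\nu)\ge c\sigma)\ge c$ for every $\nu$ with $h\le h_1$.*

*Proof.* Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on a cube $Q$. Let $f_\rho^*=c'\sigma\chi$, where $c'$ is a small constant chosen below.

Fix $x\in Q$ and a design in $\Omega_{h_1}$. We have $\hat f_\nu(x)=\sum_iw_iY_i$ with $w_i=n^{-1}(\varphi_\nu(T_X)K_x)(X_i)$. Put $\lambda_1=h_1^{2r}$, $k=(T_X+\lambda_1)^{-1}K_x$ and $\|u\|_n^2=n^{-1}\sum_iu(X_i)^2$. Since $\varphi_\nu(z)\gtrsim(z+\lambda_1)^{-1}$,
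$$
V:=\sum_iw_i^2=n^{-1}\langle K_x,T_X\varphi_\nu(T_X)^2K_x\rangle_{\mathcal H}\gtrsim n^{-1}\|k\|_n^2 .
$$
Also $\lambda_1\|k\|_{\mathcal H}^2\le\langle K_x,k\rangle_{\mathcal H}\lesssim h_1^{-d}$.

Let $u$ be a smooth bump of radius $Mh_1$ with $u(x)=1$, so that $\|u\|_{\mathcal H}\lesssim(Mh_1)^{d/2-r}$. Then
$$
1=\langle k,(T_X+\lambda_1)u\rangle_{\mathcal H}\le\|k\|_n\|u\|_n+CM^{d/2-r}.
$$
Fix $M$ so that the last term is at most $\frac12$. Since $\|u\|_n\lesssim\|u\|_{h_1}\lesssim h_1^{d/2}$, we get $V\gtrsim\sigma^2$.

Given the design, the mean of $\hat f_\nu(x)$ is $(T_X\varphi_\nu(T_X)f_\rho^*)(x)=O(c'\sigma)$. Its centered part $Z$ satisfies $\mathbb EZ^2\asymp V$ and $\mathbb EZ^4\lesssim V^2$. Hölder's inequality gives $\mathbb EZ_-=\frac12\mathbb E|Z|\gtrsim\sqrt V$. The Paley–Zygmund inequality then gives $\mathbb P(Z\le-c\sqrt V)\ge c$, with $c$ independent of $c'$.

For small $c'$ we conclude that $\mathbb P(\hat f_\nu(x)<0)\gtrsim1$. Integrating over $Q$ gives $\mathbb E\mathcal E(\hat f_\nu)\gtrsim\sigma$, while $\mathcal E\le c'\sigma$ always. ∎

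The next two lemmas handle strong regularization.

**Lemma A.6.** *There is a fixed smooth function $g$ with the following property. For all small $h$ there are an admissible density and a set $U$ such that $b=\psi_\nu(L)g$ satisfies*
$$
|g|\lesssim h^m\ \text{ and }\ |b|\gtrsim h^m\ \text{ on }U,\qquad\mu(U)\gtrsim h^{a^*-m}.
$$
*Under Assumptions 1 and 2, $g\in C_c^\infty$ and $U$ lies in a fixed cube.*

*Proof.* We repeatedly use $\lambda=h^{2r}=o(h)$.

**Assumption 1.** In the nonlocal case, choose $g$ as in Definition 2. The function $A^\tau g$ is smooth by compatibility. So there is a cube $Q$ on which $g=0$ and $|A^\tau g|\gtrsim1$. Put $U_0=Q$.

In the local case, choose coordinates centered at an interior point so that the coefficient of $\partial_1^m$ in $A^\tau$ is nonzero at the origin. Let $g\in C_c^\infty$ equal $x_1^m$ near the origin. Then $|A^\tau g|\gtrsim1$ on a small cube $Q$ centered there. Put $U_0=Q\cap\{|x_1|\le h\}$.

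In both cases $|g|\le h^m$ on $U_0$, and $\mu(U_0)\asymp h^{a^*-m}\ge h$. By (5), $\|h^{-m}b-c_0A^\tau g\|\lesssim\lambda$. Chebyshev's inequality shows that we obtain $U$ by removing a set of measure $O(\lambda^2)$ from $U_0$.

**Assumption 2.** If $\Theta'(0)\ne0$, the filter has exact qualification $1$ and the preceding argument applies with $p=1$. Suppose then that $G(1)=\Theta'(0)=0$. Construct $g$, $Q$ and $U_0$ as above for the operator $A_0$, and put $g_0=A_0g$.

Place $\asymp h^{-d}\mu(U_0)$ disjoint cubes $x_k+(0,h)^d$ in $U_0$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$, put $j=\lceil r\rceil$, and let
$$v=h^j\partial_1^j\sum_k\phi\big((x-x_k)/h\big).$$
Scaling and interpolation give $\|v\|_\infty\lesssim1$ and $\|v\|_h^2\asymp\|v\|^2\asymp\mu(U_0)$, uniformly over admissible densities.

With respect to Lebesgue measure in the chart, we have $|\int vu|\lesssim h^i\|v\|\|u\|_{H^i}$ for $i=0$ and, by integration by parts, for $i=j$. Interpolation gives the same bound for $i=r$. Writing $\int v^2=\int v(v-Rv)+\int vRv$, we obtain
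$$
\|v\|^2\lesssim\|v-Rv\|^2+\lambda\|Rv\|_{\mathcal H}^2=\langle(1-R)v,v\rangle .
$$
Let $\pi$ be the spectral probability measure of $R$ at $v/\|v\|$. We have shown that $\int(1-t)\,d\pi\gtrsim1$. We also have $\int t^{-1}d\pi=\|v\|_h^2/\|v\|^2\lesssim1$. So $\pi$ gives mass at least $c$ to a fixed compact subinterval of $(0,1)$.

The function $tG(t)$ is nonnegative on $[0,1]$ and positive on $(0,1)$. Hence $w=RG(R)v$ satisfies
$$
\int_{U_0}|w|\,d\mu\gtrsim\langle w,v\rangle\gtrsim\mu(U_0),\qquad\|w\|^2\lesssim\mu(U_0).
$$
By the Paley–Zygmund inequality, $|w|\gtrsim1$ on a fixed fraction of $U_0$.

Now choose the density by $1/p=Z_0(1+\theta v/g_0)$, where $v/g_0=0$ off $Q$ and $Z_0$ is the normalizing constant. For a small fixed $\theta>0$ we have $p_-\le p\le p_+$ and $Z_0\asymp1$. Then $Ag=Z_0(g_0+\theta v)$, and (6) gives
$$b=h^mZ_0\big(RG(R)g_0+\theta w\big).$$
Since $G(1)=0$, we have $\|RG(R)g_0\|\lesssim\|(1-R)g_0\|\le\lambda\|Ag_0\|\lesssim\lambda$. Removing a further set of measure $O(\lambda^2)$ gives $U$.

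**Assumption 3.** Let $\xi$ be the distance to the boundary, and let $g$ be smooth and equal to $\xi^r$ near the boundary. Fix a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $\ell$, put $v_\ell=g\,\zeta(\xi/\ell)$ and $g_\ell=g-v_\ell\in C_c^\infty$. Differentiation gives
$$
|v_\ell|\lesssim\ell^r\mathbb I\{\xi\le\ell\},\qquad\|v_\ell\|_{\mathcal H}\lesssim\ell^{1/2},\qquad|Ag_\ell|\lesssim1+\ell^{-r}\mathbb I\{\xi\le\ell\}.
$$

Let $u=h^r\phi(\xi/h)$ with $\phi(t)=t^{r-1}\zeta(t)$. Then $\|u\|\lesssim h^{r+1/2}$ and $\|u\|_{\mathcal H}\lesssim h^{1/2}$. On $\{\xi\le h\}$, for $|\alpha|=r$,
$$\partial^\alpha g\,\partial^\alpha u=r!\,(\nabla\xi)^{2\alpha}\phi^{(r)}(\xi/h)+O(h),$$
and the lower order products are $O(h)$. Since $\int_0^\infty\phi^{(r)}=-(r-1)!$, integration along normals gives $|\langle g,u\rangle_{\mathcal H}|\gtrsim h$.

Split $g=g^{lo}+g^{mid}+g^{hi}$ by cutting the spectrum of $\lambda A$ at $M^{-2r}$ and $M^{2r}$. Then
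$$
\begin{aligned}
\|g^{hi}\|_{\mathcal H}&\le\|v_\ell\|_{\mathcal H}+\ell^r\|Ag_\ell\|\lesssim\ell^{1/2}&&\text{for }\ell=h/M,\\
\|Ag^{lo}\|&\le\ell^{-2r}\|v_\ell\|+\|Ag_\ell\|\lesssim\ell^{1/2-r}&&\text{for }\ell=Mh.
\end{aligned}
$$
These two parts contribute $O(M^{-1/2}h)$ to $\langle g,u\rangle_{\mathcal H}$. For a large fixed $M$ it follows that $h\lesssim|\langle Ag^{mid},u\rangle|\lesssim h^{1/2-r}\|g^{mid}\|$. On the middle band $\psi_\nu\gtrsim1$, so
$$
\|b\|\gtrsim h^{r+1/2}. \tag{11}
$$

It remains to locate this bias. Write $\Theta(1-t)=1+tF(t)$ with $F$ smooth. Then $b=v_h+RF(R)v_h+\lambda RG(R)Ag_h$, and Lemma A.2(a) gives
$$|b|\lesssim h^r(1+\xi/h)^{-3/2}+h^{2r}.$$
Hence $\int_{\xi>M'h}b^2\,d\mu\lesssim M'^{-2}h^{2r+1}+h^{4r}$. For a large fixed $M'$ and small $h$, (11) shows that $\int_{U_0}b^2\,d\mu\gtrsim h^{2r+1}$, where $U_0=\{\xi\le M'h\}$. This set has measure $O(h)$, and both $|g|$ and $|b|$ are $O(h^r)$ on it. So $|b|\gtrsim h^r$ on a subset $U$ of measure $\gtrsim h$. ∎

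**Lemma A.7.** *For every $\nu\ge1$ there is $\rho\in\mathcal P_a$ such that, with $f=f_\rho^*$, every $\hat f\in L^2$ satisfies*
$$\mathcal E(\hat f)\ge c\,h^{a^*}-\|\hat f-f_\nu\|.$$

*Proof.* Suppose that $f$ and a function $\tilde f$ have opposite signs and modulus at least $\epsilon$ on a set $S$. At each point of $S$, either $\hat f$ has the wrong sign or $|\hat f-\tilde f|\ge\epsilon$. Thus
$$
\mathcal E(\hat f)\ge\epsilon\mu(S)-\|\hat f-\tilde f\|. \tag{12}
$$

**Step 1: large $\nu$.** Take $g$, $b$, $U$ and the density from Lemma A.6. Choose constants with $|g|\le C_1h^m$ and $|b|\ge3c_1h^m$ on $U$, where $c_1\le\frac12$. Under Assumptions 1 and 2, let $\chi\in C_c^\infty$ equal one on the cube containing $U$. Under Assumption 3, let $\chi=1$, which is an eigenfunction of $A$. In all cases $\|A\chi\|\lesssim1$.

For each $x\in U$, the numbers $t$ with
$$\operatorname{sign}(b(x))\,\big(g(x)+th^m\big)\in[c_1h^m,2c_1h^m]$$
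form an interval of length $c_1$ inside $[-C_1-1,C_1+1]$. By Fubini's theorem, a single $t$ works on a set $S\subset U$ with $\mu(S)\gtrsim\mu(U)$.

Let $f=c_2(g+th^m\chi)$, where the constant $c_2>0$ is small enough that $|f|\le1$ and $\rho\in\mathcal P_a$. Put $\tilde f=f-c_2b$. On $S$, these two functions have opposite signs and modulus at least $c_1c_2h^m$. By (4),
$$\|\tilde f-f_\nu\|\lesssim h^m\|\psi_\nu(L)\chi\|\lesssim h^m\lambda=o(h^{a^*}).$$
So (12) proves the lemma for $\nu\ge\nu_0$, where $\nu_0$ is a constant.

**Step 2: $1\le\nu\le\nu_0$.** Let $e$ be a smooth eigenfunction of $L$ with $e\ge1$ on some cube. It exists by compatibility, and under Assumption 3 we take $e=1$. By (4), $e_\nu=L\varphi_\nu(L)e\gtrsim1$ on this cube.

Choose $\phi\in C_c^\infty$ with $\phi\ge e+1$ on a smaller cube $S$ and with $\|\phi\|$ as small as we need. Since $\|L\varphi_\nu(L)\phi\|_\infty\lesssim\nu_0\|\phi\|$, a fixed small multiple $f$ of $e-\phi$ satisfies $f\le-c$ and $f_\nu\ge c$ on $S$ for all these $\nu$. Apply (12) with $\tilde f=f_\nu$. ∎

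*Proof of Theorem 3.1.* (i) We use Assouad's argument, as in [2]. Put $\ell=n^{-1/(2a+d)}$. In a fixed cube, place $\asymp\ell^{-d}$ disjoint translates $\phi_k$ of a smooth bump of width $\ell$, each equal to one on a set of measure $\asymp\ell^d$. For small $c'$, all the functions $c'\ell^a\sum_k\theta_k\phi_k$ with $\theta_k=\pm1$ define members of $\mathcal P_a$.

Changing one sign gives a Kullback–Leibler divergence $O(c'^2n\ell^{2a+d})=O(c'^2)$ between the sample laws. By Pinsker's inequality, with uniformly random signs any method errs with probability at least $\frac14$ at each point where some $\phi_k=1$. Its average excess risk is thus $\gtrsim\ell^a$, while $\mathcal E\lesssim\ell^a$ always. This proves (i).

(ii) Put $h_1=Mn^{-1/(2a^*+d)}$. Then $nh_1^{2d}\to\infty$, since $2a^*>d$. If $h\ge h_1$, then
$$(nh^d)^{-1/2}\le M^{-a^*-d/2}h^{a^*}.$$
Take $\rho$ from Lemma A.7 and apply Lemma A.4 with $t=2$. For a large fixed $M$ and all large $n$, we obtain $\mathcal E(\hat f_\nu)\gtrsim h^{a^*}\ge h_1^{a^*}$ with probability at least $\frac12$.

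If $h\le h_1$, Lemma A.5 gives $\mathcal E(\hat f_\nu)\gtrsim(nh_1^d)^{-1/2}$ with probability at least $c$. Both bounds are of order $n^{-a^*/(2a^*+d)}$. ∎

### A.4 Locality and compatibility of Sobolev kernels

**Local operators.** Suppose that $A^\tau$ agrees on $C_c^\infty$ with a differential operator $P$. Compatibility gives $\|P\phi\|\asymp\|\phi\|_{H^{2r\tau}}$ for $\phi$ supported in a fixed cube. Test this on $\phi=\chi(x)e^{itv\cdot x}$, let $t\to\infty$, and then let $\chi$ concentrate at a point. This shows that $P$ has order $2r\tau$ and is elliptic in the interior.

The operator $P$ is real and formally symmetric in $L^2(\mu)$. Its order is therefore even, so $r\tau\in\mathbb N$. For $f\in[\mathcal H]^{2\tau}\subset H^{2r\tau}$ and $\phi\in C_c^\infty$, we have $\langle A^\tau f,\phi\rangle=\langle f,P\phi\rangle=\langle Pf,\phi\rangle$. Hence $A^\tau f=Pf$.

**Closed manifolds.** If $L$ is diagonal in a Laplace eigenbasis and $\mathcal H=H^r$, then the eigenvalues of $A$ are comparable to those of $(1-\Delta)^r$. Thus $[\mathcal H]^t=H^{rt}$ for all $t\ge0$. The operator $(1-\Delta)^{r\tau}$ is differential when $r\tau\in\mathbb N$, and by the preceding paragraph only then.

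**The min kernel.** Its eigenfunctions are $\sqrt2\sin((j-\frac12)\pi x)$, with eigenvalues $((j-\frac12)\pi)^{-2}$. So $[\mathcal H]^t$ consists of the restrictions of the $4$-periodic $H^t$ functions that are odd about $0$ and even about $1$, with the periodic norm. This gives compatibility.

**The inner product (1).** On $C_c^\infty$ we have $A=p^{-1}\sum_\alpha(-1)^{|\alpha|}\gamma_\alpha\partial^{2\alpha}$. Boundary regularity for a form that is coercive on $H^r$ of a smooth domain [9, Chapter 7] states that $A^{-1}:H^j\to H^{j+2r}$ is bounded for every integer $j\ge0$. Hence $[\mathcal H]^{2k}$ embeds in $H^{2rk}$ for all integers $k\ge0$. Conversely, multiplication by a fixed $\chi\in C_c^\infty$ maps $H^{2rk}$ boundedly into $[\mathcal H]^{2k}$. Interpolating both statements gives Definition 1 for every $t\ge0$.
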